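# Local identifiability of meta-elliptical copula generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derumigny and Fermanian proved that a meta-elliptical copula determines its density generator up to scale, under positivity and smoothness conditions, when the correlation matrix is not the identity. We show that the values of the copula on an arbitrarily small cube around $(1/2,\dots,1/2)$ already determine the correlation matrix and the entire generator, up to scale. This holds for all measurable generators and all positive definite correlation matrices. The only exception is a cube of mass zero in dimension two. If only the copula density is known on a central cube of positive mass, the generator is still identified in even dimensions, but not in odd ones. The main step classifies the pairs of elliptical laws that are componentwise transforms of each other on a box, wherever that box lies.

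## 1. Introduction

An elliptical density is constant on each member of a family of concentric ellipsoids [3]. Fix $d\ge2$ and a positive definite correlation matrix $\Sigma$, and put $q(\mathbf x)=\mathbf x^\top\Sigma^{-1}\mathbf x$. A *generator* is a Borel function $g:[0,\infty)\to[0,\infty)$ such that
$$\frac{\pi^{d/2}}{\Gamma(d/2)}\int_0^\infty t^{d/2-1}g(t)\,dt=1.\tag{1}$$
Generators that agree almost everywhere are identified. We write $\mathbf X\sim\mathcal E_d(\Sigma,g)$ when $\mathbf X$ has density $|\Sigma|^{-1/2}g(q(\mathbf x))$. The components of $\mathbf X$ share a distribution function $F$ with density $\varphi(x^2)$, where
$$\varphi(s)=\omega_d\int_s^\infty g(t)(t-s)^{(d-3)/2}\,dt,\qquad \omega_d=\frac{\pi^{(d-1)/2}}{\Gamma((d-1)/2)}.\tag{2}$$
The copula $C$ of $\mathbf X$ is called meta-elliptical [7], and its density is denoted by $c$. The *rescalings* $g_\lambda(t)=\lambda^dg(\lambda^2t)$, $\lambda>0$, all give the same copula.

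Genest et al. [8] raised the problem of estimating $g$ from copula data, which presupposes that $C$ determines $g$ up to rescaling. Abdous, Genest and Rémillard [1] had treated the bivariate independence copula. The general result is Proposition 3 of Derumigny and Fermanian [5]. It assumes that $\Sigma\ne I_d$, that $g$ is positive and differentiable from zero to the end of its support, and that certain derivatives of $\log c$ are locally Lipschitz. It uses a complete bivariate cross-section of $c$. For $\Sigma=I_d$, their Proposition 4 also prescribes the behaviour of $g'/g$ at infinity.

The later work on elliptical generators that we know concerns estimation [10, 12]. For the analogous identifiability question for Archimax copulas, see [6].

We ask how small a part of the copula suffices, with no assumption on $g$ beyond (1).

- The restriction of $C$ to any cube centred at $(1/2,\dots,1/2)$ determines $\Sigma$ and all of $g$ up to rescaling, tails included. This fails exactly when $d=2$ and the cube has mass zero.
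- The restriction of $c$ to a central cube of positive mass determines $g$ up to rescaling when $d$ is even. When $d$ is odd and the cube is small, it never does.
- Suppose that $g$ is positive and that only the copula of $\mathbf X$ given $\mathbf X\in B$ is known, for an unknown box $B$. This determines $\Sigma$ and, up to scale and a constant factor, the part of $g$ that $B$ meets, apart from three explicit families. Two of these families exist only in dimension two.

On a small box, Kendall's tau, moments and limits at infinity are unavailable. One has to solve a local functional equation, and it has nontrivial solutions, one of which involves the bivariate Cauchy law.

Several of our tools come from elsewhere. Eliminating the generator by differentiation, and exploiting the line $x=\rho y$, are ideas from [5]. Gaining smoothness by integration is standard for functional equations [9]. Our planar equation is an abelian relation of a web in the sense of [11], although we use no result from that theory. The role of parity is known for the Radon transform [2, 4], and Lemma 7 is a radial case of its unique continuation property. Our main work is to reduce the nonlinear copula problem to that linear one.

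Section 2 treats arbitrary boxes, and Section 3 treats central cubes. The planar functional equation is solved in the appendix.

## 2. Identifiability on a window

Let $\mathbf X\sim\mathcal E_d(\Sigma,g)$ and $\tilde{\mathbf X}\sim\mathcal E_d(\tilde\Sigma,\tilde g)$. A tilde marks the objects of the second model. A *window* is a product $B=I_1\times\dots\times I_d$ of open intervals, bounded or not, with $P(\mathbf X\in B)>0$.

**Definition 1.** A *matching* of two windows $B$ and $\tilde B$ is a map $H(\mathbf x)=(h_1(x_1),\dots,h_d(x_d))$, where each $h_i:I_i\to\tilde I_i$ is an increasing homeomorphism, such that for some $K>0$ and all Borel sets $E\subset B$,
$$\int_Eg(q(\mathbf x))\,d\mathbf x=K\int_{H(E)}\tilde g(\tilde q(\mathbf x))\,d\mathbf x.\tag{3}$$

Let $O_i$ be the set of $s\in I_i$ such that $g\circ q$ has a positive integral over the slice $\{\mathbf x\in B:x_i=s\}$. If $g>0$ a.e. on $q(B)$, then $O_i=I_i$. When $O_i=I_i$ and $\tilde O_i=\tilde I_i$ for all $i$, a matching exists if and only if the two conditional laws on $B$ and $\tilde B$ have the same copula.

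**Theorem 1.** *Let $H$ be a matching. Then at least one of the following holds, where formulas for $g$ are meant on $q(B)$ and those for $\tilde g$ on $\tilde q(\tilde B)$.*

*(a) $\Sigma=\tilde\Sigma$, and each $h_i$ is a multiple of the identity on every connected component of $O_i$. If $O_i=I_i$ for all $i$, then $H(\mathbf x)=\lambda\mathbf x$ and $g(t)=K\lambda^d\tilde g(\lambda^2t)$ for a single $\lambda>0$.*

*(b) $g(t)\propto e^{\theta t}$ and $\tilde g(t)\propto e^{\tilde\theta t}$ for some real $\theta,\tilde\theta$.*

*(c) $d=2$, $\Sigma=\tilde\Sigma=I_2$, and there are real numbers with $\lambda_1s_1=\lambda_2s_2\neq0$ such that*
$$h_i(x)^2=\frac{\lambda_ix^2}{x^2-s_i},\qquad g(t)\propto|t-s_1-s_2|^{-3/2},\qquad\tilde g(t)\propto|t-\lambda_1-\lambda_2|^{-3/2}.$$

*(d) $d=2$, $\Sigma=\tilde\Sigma$, $h_i(x)=-\lambda/x$ for a single $\lambda>0$, and $g(t)$ and $\tilde g(t)$ are proportional to $1/t$.*

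*In cases (b)–(d), $H$ is real analytic.*

Each exceptional case occurs. For (b), the components are conditionally independent on $B$ when $\Sigma=I_d$ or $\theta=0$, and any two such windows are matched. For (d), take $B=(1,2)^2$ and use $q(1/x_1,1/x_2)=q(x_1,x_2)/(x_1x_2)^2$.

**Example 1.** The bivariate Cauchy generator is proportional to $(1+t)^{-3/2}$. For $h(x)=x/\sqrt{1+2x^2}$,
$$\{1-h(x)^2-h(y)^2\}^{-3/2}h'(x)h'(y)=(1+x^2+y^2)^{-3/2}.$$
So, on any bounded window, the spherical Cauchy law has the same conditional copula as a law whose generator is locally proportional to the increasing function $(1-t)^{-3/2}$.

These ambiguities disappear for analytic generators, which include those of the Kotz-type laws and of all normal variance mixtures.

**Corollary 2.** *Let $g$ and $\tilde g$ be real analytic on $(0,\infty)$. If the conditional laws on some windows $B$ and $\tilde B$ have the same copula, then $\Sigma=\tilde\Sigma$ and $\tilde g$ is a rescaling of $g$.*

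We first fix notation for the proofs. Let $T$ be the support of the measure $g(t)\,dt$. It has no isolated points. The support of the law of $\mathbf X$ in $B$ is $S=\{\mathbf x\in B:q(\mathbf x)\in T\}$, and $H(S)=\tilde S$.

On a slice, $q$ has at most one critical point. Hence $s\in O_i$ if and only if $T$ meets the interior of the image of the slice under $q$. This is also equivalent to the slice containing at least two points of $S$, and it then contains infinitely many. Thus $O_i$ is open and $h_i(O_i)=\tilde O_i$.

Put $u=q$, $v=\tilde q\circ H$ and $J=\prod_ih_i'(x_i)$. Wherever $H$ is a $C^1$ diffeomorphism, (3) gives
$$g(u)=K\,\tilde g(v)\,J\quad\text{a.e.}\tag{4}$$

We often freeze all coordinates except $x_i$ and $x_j$ at a value $\mathbf z$, and call this a *planar section*. With $Q_\rho(x,y)=x^2+y^2-2\rho xy$, completing squares gives
$$u=Q_\rho(x,y)+q_0(\mathbf z),\qquad v=Q_{\tilde\rho}(h(x),k(y))+\text{const},\qquad|\rho|,|\tilde\rho|<1.\tag{5}$$
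Here $x,y,h,k$ are increasing affine functions of $x_i,x_j,h_i,h_j$, with slopes independent of $\mathbf z$. If $d\ge3$, then $q_0$ is a positive definite quadratic form. If $d=2$, then $q_0=0$, $\rho=\Sigma_{12}$ and $(x,y)=\mathbf x/\sqrt{1-\rho^2}$.

For a smooth function $a$,
$$\partial_x\partial_y\,a(Q_\rho)=4a''(Q_\rho)\{(1-\rho^2)xy-\rho Q_\rho\}-2\rho\,a'(Q_\rho).\tag{6}$$
Since $xy$ is constant on no arc of an ellipse, (6) can vanish on an open set only if $a$ is affine there.

**Lemma 3.** *Let $\mathbf x^0\in S$ and fix $i$. Assume that $\partial_jq(\mathbf x^0)\ne0$ and $\partial_{j'}\tilde q(H(\mathbf x^0))\ne0$ for some $j,j'\ne i$. Then $h_i$ is $C^1$ near $x_i^0$, with $h_i'>0$. It is $C^{n+2}$ (resp. analytic) there if $g$ and $\tilde g$ are $C^n$ (resp. analytic) near $u(\mathbf x^0)$ and $v(\mathbf x^0)$. In particular, $h_i$ is $C^1$ on $O_i$.*

**Proof of Lemma 3.** Take a small box around $\mathbf x^0$, and let $w(s)$ be the integral of $g\circ q$ over its slice $x_i=s$. Using $t=q$ as a variable in place of $x_j$,
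$$w(s)=\int d\mathbf z\int_{t_1(s,\mathbf z)}^{t_2(s,\mathbf z)}g(t)\,\Delta(s,t,\mathbf z)\,dt,$$
where $t_1$, $t_2$ and $\Delta>0$ are analytic. So $w$ is continuous, and $w(x_i^0)>0$ because $q(\mathbf x^0)\in T$. Moreover, $w$ is $C^{n+1}$ if $g$ is $C^n$, and analytic if $g$ is. The same holds for the function $\tilde w$ of the image box. By (3),
$$\int_{x_i^0}^sw=K\int_{h_i(x_i^0)}^{h_i(s)}\tilde w,$$
and the inverse function theorem applies. Finally, the assumption on the derivatives excludes at most two points of a slice, which gives the last claim. ∎

**Lemma 4.** *Let $H$ be $C^1$ near $\mathbf x^0\in B$, with all partial derivatives of $u$ and $v$ nonzero there. Assume that, near $\mathbf x^0$, both $v$ and $J$ are constant on the ellipsoid $\{u=u(\mathbf x^0)\}$. Then $H$ is analytic near $\mathbf x^0$. If moreover $\theta u-\tilde\theta v-\log J$ is constant near $\mathbf x^0$ for some real $\theta,\tilde\theta$, then $\Sigma=\tilde\Sigma$ and $H(\mathbf x)=\lambda\mathbf x$ near $\mathbf x^0$.*

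**Proof of Lemma 4.** In any planar section through $\mathbf x^0$, the map $(h,k)$ sends an arc of an ellipse onto another one. Let $M(x)$ and $\tilde M(h)$ be the slopes of these arcs. They are algebraic functions, and $k'/h'=\tilde M/M$ along the first arc. Since $h'k'$ equals a constant $\gamma>0$ there,
$$h'(x)^2=\gamma\,M(x)/\tilde M(h(x)).$$
This analytic differential equation proves the first claim.

Under the second assumption, the mixed derivative gives $\theta\rho=\tilde\theta\tilde\rho\,h'k'$. If this quantity is nonzero, $h$ is affine. Otherwise, $\log h'=\theta x^2-\tilde\theta h^2+\text{const}$. Take the logarithmic derivative of the differential equation, collect the terms in $h'$, and square:
$$\frac{(4\theta x-M'/M)^2}{M}=\gamma\,\frac{(4\tilde\theta h-\tilde M'/\tilde M)^2}{\tilde M}.$$
The left side is a nonconstant algebraic function of $x$, since it has a pole where the ellipse has a horizontal tangent. So $h$ is algebraic, and then so are $h'$ and $\log h'$. The exponential of a nonconstant algebraic function is never algebraic, so $h$ is again affine.

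Thus $H$ is affine near $\mathbf x^0$. The quadratic polynomial $v-v(\mathbf x^0)$ vanishes on a piece of the ellipsoid, so it equals $\lambda^2(u-u(\mathbf x^0))$ for some $\lambda>0$. Comparing minimizers and Hessians gives $H(\mathbf x)=\lambda D\mathbf x$, with $D$ positive diagonal and $\tilde\Sigma=D\Sigma D$. The diagonal entries force $D=I_d$. ∎

**Proof of Theorem 1.** Call $\mathbf x\in S$ *generic* if no partial derivative of $q$ vanishes at $\mathbf x$ and none of $\tilde q$ vanishes at $H(\mathbf x)$. Both laws are absolutely continuous, so generic points have full conditional probability and are dense in $S$. By Lemma 3, $H$ is a $C^1$ diffeomorphism near each of them. Call a point *transversal* if $du$ and $dv$ are linearly independent there.

*Step 1: if no generic point is transversal, then (a) holds.* Take any generic point and a small product neighbourhood of it in the coordinates $(u,x_2,\dots,x_d)$. For $t\in T$, the function $v$ is constant on the level set $\{u=t\}$ in this neighbourhood. By (4) and Fubini's theorem, so is $J$ for almost every $t$ with $g(t)>0$.

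These values of $t$ form a set of positive measure. Choose one that is a density point of this set, and a point $\mathbf x^1$ on its level set. By Lemma 4, $H$ is analytic near $\mathbf x^1$. The analytic form $du\wedge dJ$ vanishes on a set of positive measure, hence identically, so $\log J=a(u)$ near $\mathbf x^1$. The mixed derivatives of $\log J$ vanish, so $a$ is affine by (6). Lemma 4 now gives $\Sigma=\tilde\Sigma$ and $H(\mathbf x)=\lambda\mathbf x$ near $\mathbf x^1$.

Such points $\mathbf x^1$ are dense in $S$. So $sh_i'(s)=h_i(s)$ on a dense subset of $O_i$, and by continuity on all of $O_i$. As $h_i$ is $C^1$, it is linear on each component of $O_i$. If $O_i=I_i$ for all $i$, the slopes of the $h_i$ coincide, since they do near $\mathbf x^1$. Then (4) completes (a).

*Step 2: the local form near a generic transversal point.* Near such a point, $u$ and $v$ are part of a $C^1$ coordinate system. By Fubini's theorem, we can freeze all coordinates but $u$ so that $\tilde g(v)>0$ and (4) holds for almost every $u$. Hence $g$ is locally a.e. equal to a positive continuous function, and likewise $\tilde g$.

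The same argument shows that $g$ and $\tilde g$ are $C^n$ if $H$ is $C^{n+1}$. Lemma 3 then makes $H$ of class $C^{n+2}$. So all these functions are $C^\infty$ on a small box, where
$$a(u)-b(v)=\sum_i\log h_i'(x_i),\qquad a=\log g,\quad b=\log(K\tilde g).$$
If $a$ and $b$ are affine, (b) holds on this box.

Otherwise, shrink the box so that $a''(u)$ or $b''(v)$ has no zero, and so that some minor $\partial_iu\,\partial_jv-\partial_ju\,\partial_iv$ has none. Proposition 8 in the appendix applies to each planar section in $(x_i,x_j)$. For $d=2$, it gives (c) or (d) on the box. In any dimension, it gives
$$h'\propto|x^2-s_1|^{-\kappa},\quad k'\propto|y^2-s_2|^{-\kappa},\quad g(t)\propto|t-t_0|^{-\kappa},\quad t_0=s_1+s_2+q_0(\mathbf z),\tag{7}$$
with $\kappa\in\{1,3/2\}$.

Changing $\mathbf z$ only translates $x$ and $y$. So $s_1$ and $s_2$, which are read from the poles of $h_i''/h_i'$ and $h_j''/h_j'$, do not depend on $\mathbf z$. Nearby sections share an interval of values of $u$, so $t_0$ is locally constant too. Then $q_0$ is locally constant, which is impossible if $d\ge3$.

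*Step 3: extension to the whole window.* By Step 2, the formulas of (b), (c) or (d) hold near some generic transversal point $\mathbf x^0$. Let $g_0$ and $\tilde g_0$ denote the explicit functions in them. Let $I_i'\subset I_i$ be the largest open interval around $x_i^0$ on which $h_i$ is analytic with $h_i'>0$, and put $B'=\prod_iI_i'$.

The formulas for the $h_i$ and the identity $g_0(u)=K\tilde g_0(v)J$ extend to $B'$ by analyticity. (In cases (c) and (d), first raise this identity to the power $-2/\kappa$.) By (4),
$$(g/g_0)(u)=(\tilde g/\tilde g_0)(v)\quad\text{a.e. on }B'.$$
Hence $g/g_0$ is a.e. constant near $u(\mathbf x)$ whenever $\mathbf x\in B'$ is transversal.

Let $t\in q(B')$ be nonzero, and different from $t_0$ in cases (c) and (d). We claim that $\{u=t\}\cap B'$ contains a transversal point. If not, $v$ is locally constant on this set, and therefore so is $J$. In cases (c) and (d), this contradicts (7). In case (b), choose a point of the level set where no partial derivative of $u$ vanishes. There $dv$ is a nonzero multiple of $du$, so Lemma 4 applies. By analyticity, $v=\lambda^2u$ on $B'$, which contradicts transversality at $\mathbf x^0$.

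It follows that $g=g_0$ on all of $q(B')$. Indeed, in cases (c) and (d), $t_0\notin q(B')$, because $g$ is integrable while $g_0$ is not integrable on either side of $t_0$. By symmetry, $\tilde g=\tilde g_0$ on $v(B')$.

Suppose that an endpoint $s$ of some $I_i'$ lies in $I_i$. On the face $x_i=s$ of $B'$, the functions $u$ and $v$ take values in the closures of $u(B')$ and $v(B')$, and their level sets are nowhere dense. So some point of this face is mapped to the interiors of both intervals and satisfies the assumptions of Lemma 3. Then $h_i$ is analytic near $s$ with $h_i'>0$, contradicting maximality. Thus $B'=B$. ∎

In case (b), (4) says that $\theta u-\tilde\theta v-\log J$ is constant. We record the consequence
$$\theta\,(\Sigma^{-1})_{ij}=\tilde\theta\,(\tilde\Sigma^{-1})_{ij}\,h_i'(x_i)h_j'(x_j),\qquad i\ne j.\tag{8}$$

**Proof of Corollary 2.** Both generators are positive a.e., so a matching exists. The formulas of Theorem 1 for the generators extend analytically. In case (a), (1) fixes the constant and we are done. Condition (1) excludes (d), and in case (c) it makes both generators rescalings of the Cauchy generator.

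In case (b), (1) forces $\theta,\tilde\theta<0$, so both generators are Gaussian. Let $N$ be the set of indices $i$ such that $(\Sigma^{-1})_{ij}\ne0$ for some $j\ne i$. By (8), $\tilde N=N$, and $h_i$ is affine for $i\in N$. Both matrices agree with the identity outside their $N\times N$ blocks. Taking the Hessian of $\theta u-\tilde\theta v-\log J$ in the variables of $N$ gives $\tilde\Sigma_{NN}=D\Sigma_{NN}D$ with $D$ positive diagonal. Hence $\Sigma=\tilde\Sigma$. ∎

## 3. Identifiability from the centre of the copula

A small window meets only a small part of the generator. The copula also involves the margins, and through them the rest of $g$. For $0<\varepsilon\le1/2$, let $W=(1/2-\varepsilon,1/2+\varepsilon)^d$. The *mass* of $W$ is $\int_Wc$.

**Theorem 5.** *Let $\Sigma,\tilde\Sigma$ be any positive definite correlation matrices and $g,\tilde g$ any generators.*

*(i) Assume that $C=\tilde C$ on $W$. If $d=2$, assume also that $W$ has positive mass. Then $\Sigma=\tilde\Sigma$ and $\tilde g$ is a rescaling of $g$.*

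*(ii) Assume that $d$ is even, that $W$ has positive mass and that $c=\tilde c$ a.e. on $W$. Then $\tilde g$ is a rescaling of $g$. Moreover $\Sigma=\tilde\Sigma$, unless $g$ is a positive constant near zero.*

*These statements are sharp. For every $(\Sigma,g)$, there is a model with the same $\Sigma$, whose generator is not a rescaling of $g$, such that:*

*(iii) $C=\tilde C$ on $W$, if $d=2$ and $W$ has mass zero;*

*(iv) $c=\tilde c$ a.e. on $W$, if $d$ is odd and $\varepsilon$ is small enough. Any $\varepsilon<1/2$ will do when $g$ has unbounded support.*

The special case $\varepsilon=1/2$ of (i) contains Propositions 3 and 4 of [5], where the scale is fixed by prescribing $\varphi(0)$. It also covers the two cases left open in the conclusion of [5], namely $g(0)=0$ and $\Sigma=I_d$ without a tail condition. As $\varphi(0)$ may be infinite, a normalization that is always available is $F(1)=3/4$.

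**Example 2.** Consider a vector with a meta-elliptical copula and unknown continuous margins. Suppose that each component is recorded exactly between its 49% and 51% quantiles, and otherwise only as "low" or "high". The law of the record determines $C$ on $(0.49,0.51)^d$. By (i), it determines the whole copula, provided that this cube has positive mass when $d=2$.

**Example 3.** In dimension three, some non-Gaussian meta-elliptical copulas have exactly a Gaussian copula density on $(0.01,0.99)^3$. In dimensions two and four, no such copula exists, even if the cube is reduced to $(0.49,0.51)^d$.

By (2), $F$ is a homeomorphism from $\{x:x^2<\sup T\}$ onto $(0,1)$. Let $B=(-x_*,x_*)^d$ be the cube that $F$ maps componentwise onto $W$. Since $q(\mathbf x)\ge x_i^2$ for all $i$, the image under $q$ of the slice $\{\mathbf x\in B:x_1=0\}$ contains $[0,x_*^2)$.

**Lemma 6.** *Let $d\ge2$. Assume that $W$ has positive mass and that $c=\tilde c$ a.e. on $W$. After rescaling $\tilde g$, there are $0\le r_1<r_2$ such that $F=\tilde F$ on $(r_1,r_2)$ and $g=\tilde g$ on $(0,r_2^2)$. One can take $r_1=0$ if $0\in T$. Moreover $\Sigma=\tilde\Sigma$, unless $g$ is a positive constant near zero.*

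**Proof of Lemma 6.** The function $h=\tilde F^{-1}\circ F$ is odd, and $H=(h,\dots,h)$ is a matching of $B$ and $\tilde B$ with $K=(|\Sigma|/|\tilde\Sigma|)^{1/2}$. Rescaling $\tilde g$ multiplies $h$ by a constant. We go through the cases of Theorem 1. Case (d) is impossible, since $\mathbf 0\in B$.

*Case (a).* Suppose that $0\in O_1$, which holds if $0\in T$. After rescaling, $h$ is the identity near zero, and (3) gives $g=\tilde g$ near zero.

If $0\notin O_1$, then $0\notin\tilde O_1$ too. So $g=0$ on $(0,x_*^2)$ and $\tilde g=0$ on $(0,\tilde x_*^2)$. Take an interval $(r_1,r_2)\subset O_1\cap(0,x_*)$ and rescale so that $h$ is the identity on it. Then $r_2\le\min(x_*,\tilde x_*)$, as required.

*Preparation for cases (b) and (c).* Near zero, $g$ is given by an analytic formula. Use it to extend $g$ to negative arguments, down to its singularity if there is one. Formula (2) then continues $\varphi$ analytically to the same range, as a positive function. To see this, split the integral at a small $\delta>0$, and substitute $t=s+\tau(\delta-s)$ in the part over $(s,\delta)$.

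Put $G(\xi)=\int_0^\xi\varphi(-\tau^2)\,d\tau$, and let $\eta(\xi)=h(\mathrm i\xi)/\mathrm i$, which is real for small real $\xi$. On the imaginary axis, the identity $\tilde F\circ h=F$ reads
$$\tilde G(\eta(\xi))=G(\xi).\tag{9}$$
If $g$ extends to the whole negative axis, then $\varphi(-\tau^2)\ge\text{const}\cdot\tau^{d-3}$ for $\tau\ge1$, so $G(\infty)=\infty$.

*Case (c).* Here $h(x)^2=\lambda x^2/(x^2-s)$ with $\lambda s<0$. Exchanging the models exchanges $\lambda$ and $s$, so assume $s>0>\lambda$. The singularities of $g$ and $\tilde g$ are at $2s$ and $2\lambda$. Hence $G$ is analytic and unbounded on $\mathbb R$, and $\tilde G$ is analytic on $\{\eta^2<2|\lambda|\}$. But $\eta(\xi)^2=|\lambda|\xi^2/(\xi^2+s)<|\lambda|$. So (9) holds for all $\xi$ and shows that $G$ is bounded, a contradiction.

*Case (b).* Now $\eta=\tilde G^{-1}\circ G$ is an analytic increasing bijection of $\mathbb R$. By (2), as $\xi\to\infty$,
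$$e^{\theta\xi^2}\varphi(-\xi^2)=\omega_d\,g(0)\int_0^{\xi^2}e^{\theta\tau}\tau^{(d-3)/2}\,d\tau+O\big(e^{\theta\xi^2}\xi^{d-3}\big).\tag{10}$$

Suppose that $h$ is not linear. Both sides of (8) then vanish, so $\Sigma=I_d$ unless $\theta=0$, and similarly for $\tilde\Sigma$. Hence $h'=\lambda\exp(\theta x^2-\tilde\theta h^2)$, with $\lambda=h'(0)$. After rescaling both generators, $\theta,\tilde\theta\in\{-1,0,1\}$, and they are not both zero. By analytic continuation and (9), for all real $\xi$,
$$e^{-\tilde\theta\eta^2}\eta'=\lambda e^{-\theta\xi^2},\qquad\lambda\,e^{\tilde\theta\eta^2}\tilde\varphi(-\eta^2)=e^{\theta\xi^2}\varphi(-\xi^2).$$

If one exponent is $1$, integrating the first identity over $(0,\infty)$ shows that both are, and that $\lambda=1$. Otherwise, one exponent is $-1$. Let $\xi\to\infty$ in the second identity. By (10), both exponents are $-1$ and $g(0)=\lambda\tilde g(0)$. But (4) at the origin gives $g(0)=\lambda^d\tilde g(0)$, so again $\lambda=1$. In either situation, the differential equation with $h(0)=0$ yields $h(x)=x$, a contradiction.

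So $h$ is linear, and we rescale $\tilde g$ to make it the identity. Then $\theta q=\tilde\theta\tilde q$. If $\theta\ne0$, this gives $\Sigma=\tilde\Sigma$, and then $g=\tilde g$ near zero. If $\theta=0$, then $\tilde\theta=0$. Since $\varphi=\tilde\varphi$ on the negative axis, (10) gives $g(0)=\tilde g(0)$. ∎

**Lemma 7.** *Let $\gamma\in(-1,d/2-1]$ be a non-integer. Assume that $g=\tilde g$ on $(0,s_0)$, and that*
$$\int_s^\infty(g-\tilde g)(t)\,(t-s)^\gamma\,dt=0$$
*for almost every $s$ in some open subinterval of $(0,s_0)$. Then $g=\tilde g$.*

**Proof of Lemma 7.** The integral may be taken over $(s_0,\infty)$. It is then analytic in $s<s_0$, so it vanishes there. Since $\gamma$ is not an integer, its derivatives at zero give $\int_{s_0}^\infty(g-\tilde g)(t)\,t^{\gamma-n}\,dt=0$ for all $n\ge0$. By (1), the signed measure $(g-\tilde g)(t)\,t^\gamma\,dt$ is finite. Its image under $t\mapsto1/t$ has compact support and vanishing moments, so it is zero. ∎

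**Proof of Theorem 5.** Part (ii) follows from Lemma 6, formula (2) and Lemma 7 with $\gamma=(d-3)/2$.

For (i), note that $c=\tilde c$ a.e. on $W$. Write $\mathbf x=(\mathbf x',x_d)$ and
$$q(\mathbf x)=q'(\mathbf x')+(x_d-\mathbf b^\top\mathbf x')^2/\sigma^2,$$
where $q'$ is the form associated with the correlation matrix $\Sigma'$ of $\mathbf X'=(X_1,\dots,X_{d-1})$. The measure $P(\mathbf X'\in\cdot\,,X_d\le0)$ has density
$$|\Sigma'|^{-1/2}\Big\{\tfrac12\,g^\flat(q')-\int_0^{\mathbf b^\top\mathbf x'/\sigma}g(q'+\tau^2)\,d\tau\Big\},\qquad g^\flat(s)=\int_s^\infty\frac{g(t)\,dt}{\sqrt{t-s}}.\tag{11}$$
Here $g^\flat$ is the generator of $\mathbf X'$. The two terms in (11) are the even and odd parts of this density.

Suppose first that $0\in T$. By Lemma 6, we may assume that $F=\tilde F$ and $g=\tilde g$ near zero. The joint distribution functions then agree near the origin, and so do both terms of (11).

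If $g$ is constant near zero, the odd part is $-|\Sigma|^{-1/2}g(0)\,\mathbf b^\top\mathbf x'$. The two joint densities agree at the origin, so $\mathbf b=\tilde{\mathbf b}$. This says that the last rows of $\Sigma^{-1}$ and $\tilde\Sigma^{-1}$ are proportional. The same argument applies to every row. So $\tilde\Sigma=\Sigma D$ with $D$ diagonal, and $D=I_d$.

Together with Lemma 6, this gives $\Sigma=\tilde\Sigma$ in all cases. The even parts now give $g^\flat=\tilde g^\flat$ near zero, and Lemma 7 with $\gamma=-1/2$ yields $g=\tilde g$.

Suppose next that $0\notin T$, so that $g$ and $\tilde g$ both vanish near zero. If $d=2$, apply (ii). If $d\ge3$, the odd part of (11) vanishes near the origin. Thus $P(\mathbf X'\in E)=2P(\mathbf X'\in E,X_d\le0)$ for sets $E$ near the origin, and likewise for $\tilde{\mathbf X}$. So the copula densities of $\mathbf X'$ and $\tilde{\mathbf X}'$ agree near the centre.

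The generator $g^\flat$ is positive and strictly increasing near zero. Lemma 6 in dimension $d-1$ gives $\Sigma'=\tilde\Sigma'$ and, after rescaling, $g^\flat=\tilde g^\flat$ near zero. Lemma 7 again gives $g=\tilde g$. Deleting each of the other coordinates in turn gives $\Sigma=\tilde\Sigma$.

For (iii), let $\rho=\Sigma_{12}$. Given $X_1=x$ with $|x|<x_*$, the law of $X_2$ is symmetric about $\rho x$ and has no mass in $(-x_*,x_*)$. Hence $\partial_1C=1/2$ a.e. on $W$, and likewise $\partial_2C=1/2$. Since the orthant probability does not depend on $g$,
$$C(u_1,u_2)=\frac14+\frac{\arcsin\rho}{2\pi}+\frac{u_1+u_2-1}{2}\quad\text{on }W.$$
Let $r_0>0$ be the essential infimum of the radius $R=q(\mathbf X)^{1/2}$. Define $\tilde{\mathbf X}$ by replacing $R$ with $(R+r_0)/2$. This is not a rescaling, because it changes the law of the radius and keeps $r_0$. As $|\tilde X_1|\le|X_1|$, we have $\tilde B\subset B$. So $W$ still has mass zero, and $\tilde C$ is given on $W$ by the same formula.

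For (iv), the condition on $\varepsilon$ ensures that $t_1=\sup q(B)<\sup T$. Choose $t_2<\infty$ with $\int_{t_1}^{t_2}g>0$. Let $\zeta$ be a nonzero element of $L^2(g(t)\,dt)$, supported in $(t_1,t_2)$, with $|\zeta|\le1$, and orthogonal there to $1,t,\dots,t^{(d-3)/2}$ and $t^{d/2-1}$. Then $\tilde g=g(1+\zeta)$ is a generator.

The kernel in (2) is a polynomial, so $\tilde\varphi=\varphi$ on $[0,t_1]$. Therefore $\tilde F=F$ on $(-x_*,x_*)$, and $\tilde c=c$ on $W$. If $\tilde g=g_\lambda$, then $F(\lambda x)=F(x)$ near zero. This forces $\lambda=1$, contradicting $\zeta\ne0$. ∎

## 4. Conclusion

A meta-elliptical copula is determined by its values near the centre of the unit cube, except in dimension two when it has no mass there. Its density near the centre identifies the generator only in even dimensions. On an arbitrary window, Theorem 1 lists every way in which identifiability can fail.

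These are uniqueness results. The passage from the centre to the tails uses analytic continuation, and we claim no stability estimate or rate of estimation for it. Quantifying this passage, and treating elliptical laws without a density, are natural next questions.

## Appendix. A functional equation in the plane

Let $|\rho|,|\tilde\rho|<1$, and let $h(x)$ and $k(y)$ be $C^\infty$ functions with positive derivatives. Put $u=Q_\rho(x,y)$, $v=Q_{\tilde\rho}(h,k)$, $\alpha=\log h'$ and $\beta=\log k'$. Subscripts $x,y$ denote partial derivatives.

**Proposition 8.** *Assume that $u_x,u_y,v_x,v_y$ and $u_xv_y-u_yv_x$ have no zero on an open rectangle, and that*
$$a(u)-b(v)=\alpha(x)+\beta(y)\tag{A.1}$$
*there, for $C^\infty$ functions $a,b$ that are not both affine. Then one of the following holds.*

*(1) $\rho=\tilde\rho=0$, $h^2=\lambda_1x^2/(x^2-s_1)$ and $k^2=\lambda_2y^2/(y^2-s_2)$ with $\lambda_1s_1=\lambda_2s_2\ne0$, and*
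$$e^{a(u)}\propto|u-s_1-s_2|^{-3/2},\qquad e^{b(v)}\propto|v-\lambda_1-\lambda_2|^{-3/2}.$$

*(2) $\rho=\tilde\rho$, $h=-\lambda/x$, $k=-\lambda/y$, $e^{a(u)}\propto1/u$ and $e^{b(v)}\propto1/v$.*

Formulas (7) follow, with $\kappa=3/2$ in the first case, and $\kappa=1$, $s_1=s_2=0$ in the second.

**Proof of Proposition 8.** The problem has two symmetries: exchanging the two variables, and replacing $(h,k)$ by the inverse functions. The second one exchanges $(a,\rho)$ and $(b,\tilde\rho)$.

Put $L=a(u)$. Since $L_{xy}=(b(v))_{xy}$, formula (6) shows that $L_{xy}\not\equiv0$. Also, $h$ and $k$ are not both affine. Otherwise $a(u)-b(v)$ would be constant, and so would $a$ and $b$, because $(u,v)$ are local coordinates.

*Step 1: elimination of $a$ and $b$.* Put
$$\ell_1=x-\rho y,\quad\ell_2=y-\rho x,\quad\tilde\ell_1=h-\tilde\rho k,\quad\tilde\ell_2=k-\tilde\rho h,$$
$$m=\frac{u_x}{u_y}=\frac{\ell_1}{\ell_2},\qquad n=\frac{v_x}{v_y}=\frac{h'\tilde\ell_1}{k'\tilde\ell_2},\qquad\mu=\log\Big|\frac{\ell_1}{\ell_2}\Big|,\qquad\nu=\log\Big|\frac{\tilde\ell_1}{\tilde\ell_2}\Big|.$$
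Then $m\ne n$, $L_x=mL_y$ and $L_x-\alpha'=n(L_y-\beta')$. Hence
$$a'(u)\,u_y=L_y=\frac{\alpha'-n\beta'}{m-n},\qquad b'(v)\,v_y=L_y-\beta'.\tag{A.2}$$
Expand $\partial_xL_y=\partial_y(mL_y)$, using $n_x=n(\alpha'+\nu_x)$ and $n_y=n(\nu_y-\beta')$, and multiply by $(m-n)^2/(mn)$. This gives
$$\begin{aligned}&\frac{\alpha''-\alpha'\mu_x}{n}-\frac{\alpha''-\alpha'^2-\alpha'\nu_x}{m}+\alpha'(\mu_y-\nu_y)+\beta'(\mu_x-\nu_x)\\&\qquad+m(\beta''-\beta'^2+\beta'\nu_y)-n(\beta''+\beta'\mu_y)=0,\end{aligned}\tag{A.3}$$
where
$$\mu_x=\frac1{\ell_1}+\frac\rho{\ell_2},\quad\mu_y=-\frac\rho{\ell_1}-\frac1{\ell_2},\quad\nu_x=h'\Big(\frac1{\tilde\ell_1}+\frac{\tilde\rho}{\tilde\ell_2}\Big),\quad\nu_y=-k'\Big(\frac{\tilde\rho}{\tilde\ell_1}+\frac1{\tilde\ell_2}\Big).$$

For fixed $y$, (A.3) expresses $h'''$ as a rational function of $x,h,h',h''$ with nonvanishing denominator. So $h$ is analytic, and the field $\mathbb F_1=\mathbb C(x,h,h',h'')$ is closed under differentiation. The same holds for $k$ and $\mathbb F_2=\mathbb C(y,k,k',k'')$. By (A.2), $a$ and $b$ are analytic.

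We use two observations repeatedly.

**(O1)** *An identity $\sum_if_i(x)e_i(y)=0$, with $f_i\in\mathbb F_1$ and $e_i\in\mathbb F_2$, remains true under any two $\mathbb C$-embeddings of $\mathbb F_1$ and $\mathbb F_2$ into a common field.* Indeed, after rewriting the sum with linearly independent $e_i$, all the $f_i$ vanish. We take the common field algebraically closed and of infinite transcendence degree. Embeddings of subfields of $\mathbb F_i$ then extend to $\mathbb F_i$, and an element with the same image under all extensions belongs to the subfield.

**(O2)** *If one of $h,k$ is algebraic, then $h,k,a',b'$ all are.* Say $k$ is algebraic. Fixing $x$ in (A.2) shows that $a'$ and $b'$ are algebraic. Now fix $y$ with $L_{xy}(\cdot,y)\not\equiv0$. Then $a'(u)u_y-\beta'=b'(v)v_y$ equates a nonconstant algebraic function of $x$ to an algebraic function of $h$. So $h$ is algebraic.

*Step 2: if $\rho\tilde\rho\ne0$, then $h$ and $k$ are algebraic.* Otherwise both are transcendental, by (O2), and $\alpha',\beta'\not\equiv0$. After multiplication by $\ell_1\ell_2\tilde\ell_1\tilde\ell_2$, equation (A.3) has the form required in (O1).

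The pairs $(x,h)$ and $(y,k)$ are each algebraically independent. So there are embeddings under which $x=\rho y$ and $h=\tilde\rho k$, that is, $\ell_1=\tilde\ell_1=0$. Only the terms of (A.3) containing $1/(\ell_1\tilde\ell_1)$ survive, and they give $\alpha'(h'^2\ell_2-k'\tilde\ell_2)=0$. With $P=xh'/h$ and $R=yk'/k$, this reads
$$R=\chi P^2,\qquad\chi=\frac{\tilde\rho^2(1-\rho^2)}{\rho^2(1-\tilde\rho^2)}>0.$$
The embedding of $\mathbb F_2$ is arbitrary over $\mathbb C(y,k)$, so $R\in\mathbb C(y,k)$. By symmetry, $P\in\mathbb C(x,h)$, and
$$R(y,k)=\chi P(\rho y,\tilde\rho k)^2,\qquad P(x,h)=\chi R(\rho x,\tilde\rho h)^2.$$
Comparing the degrees of these nonzero rational functions shows that they are constant. Being real, they both equal $\lambda=1/\chi$. Thus $\alpha'=(\lambda-1)/x$ and $\beta'=(\lambda-1)/y$, with $\lambda\ne1$.

Now use embeddings under which $\ell_1=\tilde\ell_2=0$. The surviving terms give $\tilde\rho\,\alpha'k'\ell_2+\rho\,\beta'\tilde\ell_1=0$, which reduces to $\lambda\chi+1=0$. This contradicts $\lambda\chi=1$.

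*Step 3: if exactly one of $\rho,\tilde\rho$ is zero, then $h$ and $k$ are algebraic.* By symmetry, let $\tilde\rho=0\ne\rho$. Put
$$\xi=\frac1{hh'},\quad\eta=\frac1{kk'},\quad\gamma_1=\xi\alpha',\quad\gamma_2=\eta\beta',\quad D=\xi u_x-\eta u_y,\quad N=\gamma_1-\gamma_2.$$
The operator $\xi\partial_x-\eta\partial_y$ annihilates $v$. So (A.1) gives $a'(u)D=N$, and $N\not\equiv0$. The operator $Z=u_y\partial_x-u_x\partial_y$ annihilates $u$, so
$$D\,ZN=N\,ZD,\qquad ZN=u_y\gamma_1'+u_x\gamma_2'.\tag{A.4}$$

Suppose that $\gamma_1$ and $\gamma_2$ are both transcendental functions. Complete $\{\gamma_1,x\}$ and $\{\gamma_2,y\}$ to transcendence bases of $\mathbb F_1$ and $\mathbb F_2$. Embed the fields so that $\gamma_1=\gamma_2$ and the union of the two bases is otherwise algebraically independent.

By (O1) and (A.4), $m$ then equals $\eta/\xi$ or $-\gamma_1'/\gamma_2'$. In both cases it is the product of an element of $\mathbb F_1$ and an element of $\mathbb F_2$. Take the formal partial derivatives in $x$ and $y$ relative to the combined basis. They annihilate $\mathbb F_2$ and $\mathbb F_1$ respectively, so the mixed logarithmic derivative of $m$ vanishes. But it equals $\rho(\ell_1^{-2}-\ell_2^{-2})\ne0$. So, by symmetry, we may assume that $\gamma_2$ is algebraic.

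Suppose that $\eta$ is transcendental. On a subrectangle where $N\ne0$, (A.4) reads $\eta'=\vartheta_1\eta-\vartheta_2$, with
$$\vartheta_1=\frac1{u_x}\Big(\frac{Zu_y}{u_y}-\frac{ZN}N\Big),\qquad\vartheta_2=\xi'+\frac\xi{u_y}\Big(\frac{Zu_x}{u_x}-\frac{ZN}N\Big).$$
For each fixed $x$, both coefficients are algebraic in $y$. Subtracting the equations for two values of $x$ shows that they do not depend on $x$. We have $Zu_x=2u_y+2\rho u_x$ and $Zu_y=-2\rho u_y-2u_x$. Eliminating $ZN/N$ therefore gives
$$\vartheta_2(y)=\xi'(x)+\xi(x)\Big(\frac2{u_x}+\frac{4\rho+\vartheta_1(y)u_x}{u_y}+\frac{2u_x}{u_y^2}\Big).$$
Fix $x\ne0$ such that $\rho x$ is not a singular point of $\vartheta_1$ or $\vartheta_2$, and continue this identity in $y$ to the point $\rho x$. The right side has a double pole there and the left side is regular, a contradiction.

So $\eta$ is algebraic, and so is $k^{-2}=-\eta'-\gamma_2$. Now apply (O2).

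*Step 4: if $(\rho,\tilde\rho)\ne(0,0)$, then case (2) holds.* By Steps 2 and 3, the functions $h,k,a',b'$ are algebraic. For fixed $x$, (A.2) shows that $y\mapsto a'(u(x,y))$ belongs to $\mathbb C(y,k)$. If $a'$ had a finite branch point $t$, then for all but finitely many $x$, a root $y$ of $u(x,y)=t$ would be a branch point of $k$. But $k$ has only finitely many branch points. So $a'$ is rational, and by symmetry so is $b'$.

Let $h_1,h_2$ be two values of the algebraic function $h$ over a general complex point $x$. Continuing $a'(u)u_y-\beta'=b'(v)v_y$ in $x$ shows that the rational function
$$k\mapsto(k-\tilde\rho h_i)\,b'(Q_{\tilde\rho}(h_i,k))$$
is the same for $i=1,2$. It is nonzero, and odd about both points $\tilde\rho h_i$. A periodic rational function is constant, so these points coincide. Hence $h$ is rational if $\tilde\rho\ne0$. If $\tilde\rho=0$, then $b'$ is nonconstant because $L_{xy}\not\equiv0$. We then get $h_1^2=h_2^2$, so $h^2$ is rational. The same conclusions apply to $k$ and, with $\rho$ in place of $\tilde\rho$, to the inverse functions.

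By symmetry, assume $\tilde\rho\ne0$. Then $h$ is a Möbius function of $x$ or, only if $\rho=0$, of $x^2$. Equation (A.1) gives an identity of rational forms on $\mathbb C^2$:
$$a'(u)\,du-b'(v)\,dv=d\log h'+d\log k'.\tag{A.5}$$
It shows that $h'$ has no finite zero. So either $h$ is affine, or
$$h=h_0+c_1(x-x_0)^{-j},$$
with real coefficients and $j\in\{1,2\}$, where $j=1$ if $\rho\ne0$. Similarly, $k$ is affine or equals $k_0+c_2(y-y_0)^{-j'}$.

One of the two is not affine, say $h$. By (A.5), $b'(v)\,dv$ has a nonzero residue along $x=x_0$, so $b'$ is not a polynomial. Then $b'(v)\,dv$ has a pole along a curve that is not parallel to an axis. By (A.5), $a'$ has a finite pole $t_0$. By (A.5) again, $v$ is a finite constant on each component of the complex conic $\{u=t_0\}$.

On this conic, $h$ is therefore infinite exactly where $k$ is. So $k$ has a finite pole $y_0$, and each of the lines $x=x_0$ and $y=y_0$ meets the conic only at $(x_0,y_0)$. The corresponding quadratic equations have double roots, so $u_x=u_y=0$ at that point. Hence $x_0=y_0=t_0=0$.

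Put $\omega=\rho+\mathrm i\sqrt{1-\rho^2}$, and define $\tilde\omega$ in the same way. The conic contains the line $y=\omega x$, on which $v=(k-\tilde\omega h)(k-\tilde\omega^{-1}h)$ is constant. The two factors are polynomials in $1/x$, not both constant, so one of them vanishes identically. Since $\tilde\omega$ is not real,
$$h_0=k_0=0,\qquad j=j',\qquad c_2=c_1\,\omega^j\tilde\omega^{\pm1}.$$

If $\rho=0$, this makes $\tilde\omega$ real or purely imaginary, which is false. So $\rho\ne0$ and $j=1$. As $h$ and $k$ increase, $c_1,c_2<0$. Thus $c_1=c_2=-\lambda$ and $\rho=\tilde\rho$. Finally $v=u\,h'k'$, so (A.1) becomes $a(u)+\log u=b(v)+\log v$. Both sides are constant, because $(u,v)$ are local coordinates.

*Step 5: the case $\rho=\tilde\rho=0$.* Here $x,y,h,k$ have no zero. Use the variables $s=x^2$ and $t=y^2$, and put $\phi(s)=h^2$, $\psi(t)=k^2$, $w=1/\phi'$ and $z=1/\psi'$. Then $w\ne z$, $a''\not\equiv0$ and $\alpha=\log|\phi'|+\frac12\log(s/\phi)$. Applying $w\partial_s-z\partial_t$ to (A.1) gives
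$$a'(s+t)\,(w-z)=e_1(s)-e_2(t),\qquad e_1=w\frac{d\alpha}{ds}=-w'+\frac w{2s}-\frac1{2\phi},\tag{A.6}$$
with a similar formula for $e_2$.

Applying $\partial_s\partial_t$ gives $a'''(w-z)+a''(w'-z')=0$. So $(w'-z')/(w-z)$ depends only on $s+t$, that is,
$$(w''+z'')(w-z)=w'^2-z'^2.$$
The derivatives of this identity in $s$ and in $t$ say that $(w''-z'')/(w-z)$ is a constant $\Lambda$. Thus $(\partial_s-\partial_t)^2-\Lambda$ annihilates $w-z$, and by (A.6) it annihilates $e_1-e_2$.

It follows that $w$, $e_1$ and
$$E:=\frac1\phi-\frac ws=-2w'-2e_1$$
all solve $f'''=\Lambda f'$. Differentiating $1/\phi=w/s+E$ and using $\phi'=1/w$ gives
$$w(w'+2E)=-s\,(E^2+wE').$$

If $\Lambda\ne0$, then $w$ and $E$ are entire functions with a common complex period. So $w'+2E=0$ and $E^2+wE'=0$. Hence $w'^2=2ww''$, and differentiation gives $w'''=0$, so $w'=0$. Likewise $z'=0$, which contradicts $w''-z''=\Lambda(w-z)\ne0$.

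Therefore $\Lambda=0$. The functions $w,z,E$ are polynomials of degree at most two, $w''=z''$, and $\phi$ and $\psi$ are rational. As $\phi'=1/w$ has no residue, $w$ is constant or has a double root, and likewise $z$. If both are constant, then $\phi$ is affine. It equals $s/w$, because $E$ is a polynomial, and similarly $\psi=t/z$. Then $h$ and $k$ are linear, which is excluded.

So $w=\gamma(s-s_1)^2$ and $z=\gamma(t-s_2)^2$, with $\gamma\ne0$. Thus $\phi$ is a Möbius function with its pole at $s_1$. Since $1/\phi-w/s$ is a polynomial, there are two possibilities:

- $s_1\ne0$ and $\phi=\lambda_1s/(s-s_1)$, with $\lambda_1s_1=-1/\gamma$;
- $s_1=0$ and $\phi=-1/(\gamma s)$.

Accordingly, $h'\propto|s-s_1|^{-\kappa_1}$ with $\kappa_1=3/2$ or $\kappa_1=1$. Define $\kappa_2$ from $k$ in the same way. Then (A.6) becomes
$$a'(s+t)=-\frac{\kappa_1(s-s_1)-\kappa_2(t-s_2)}{(s-s_1)^2-(t-s_2)^2}.$$
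This forces $\kappa_1=\kappa_2=\kappa$, and $e^{a(u)}\propto|u-s_1-s_2|^{-\kappa}$.

If $\kappa=1$, then $h=-\lambda/x$ and $k=-\lambda/y$ with $\lambda^2=-1/\gamma$, and we obtain case (2). If $\kappa=3/2$, then
$$v-\lambda_1-\lambda_2=\frac{\lambda_1s_1\,(u-s_1-s_2)}{(s-s_1)(t-s_2)},$$
and $e^{b(v)}=e^{a(u)}/(h'k')$ gives case (1). ∎
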